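# Sketched finite elements at material interfaces: a logarithmic law in the contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched finite element method of Lung, Wu, Kamilis and Polydorides projects an elliptic equation onto the first $\rho$ Laplacian eigenfunctions and samples the reduced equations using leverage scores of the Laplacian. We ask what this method computes when the coefficient jumps by a factor $K$, and how its cost depends on $K$. Working in the fine-mesh limit, we show that to leading order the projection inserts a negative contact resistance at every interface. The resistance removed is that saved by replacing a layer of the weaker conductor, of thickness $\log K/(\pi\sqrt{\lambda_\rho})$, with the stronger one. For smooth, highly conducting inclusions we prove that the squared energy error is of order $\min\{1,\rho^{-1/d}\log K\}$, uniformly in $\rho$ and $K$. We also prove that the oversampling factor is of order $\log K$, whereas the general bound is $K$. Finally, an extrapolation that reuses the same sketch improves the $L^2$ projection error from order $\rho^{-1/d}$ to the best possible order $\rho^{-3/(2d)}$.

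## 1. Introduction

Models of manufactured parts usually contain several materials, whose conductivities may differ by orders of magnitude. A solver for many-query simulation should cope with such jumps without rebuilding its offline data. The sketched finite element method of Lung, Wu, Kamilis and Polydorides [1] takes all its offline data from the Laplacian. The low eigenvectors provide a reduced basis, and the leverage scores of their gradients provide the probabilities with which the reduced stiffness matrix is sampled.

The analysis in [1] leaves two quantities undetermined. One is the projection error, which is bounded by $1+\sqrt{\kappa(A)}$ times the best approximation error, with $A$ the full stiffness matrix. The other is the factor $\beta^{-1}$ by which the true leverage scores may exceed those of the Laplacian. This factor multiplies the sample size, and for a coefficient of contrast $K$ the only general bound is $\beta^{-1}\le K$. In their test with a discontinuous coefficient, the authors of [1] found the Laplacian basis unsuitable and replaced it. A recent development of the method [2] reduces the variance with control variates. It still treats $\beta$ as uncontrolled, and reports its gains for fields that do not vary too sharply.

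Slow convergence at interfaces is familiar for Fourier bases. Li [3] traced it to products of functions with coinciding jumps. Vondřejc, Zeman and Marek [4] proved convergence of Fourier–Galerkin homogenisation. For the related Moulinec–Suquet scheme, Schneider [5] proved order $1/2$ for the fields and order $1$ for effective quantities. These are orders of convergence at fixed contrast. The closest exact result we know concerns polynomials in one variable. Foulquié Moreno, Martínez-Finkelshtein and Sousa [6] found the limiting Christoffel–Darboux kernel at a jump of the weight from $1$ to $K$, and its value at the jump is $\log K/(K-1)$. We are not aware of an earlier formula for the leading Galerkin error, or of two-sided bounds uniform in the contrast, even for Fourier bases.

We obtain both. Let $N^2$ be the eigenvalue cut-off. If the coefficient jumps from $p_-$ to $p_+$ across a surface $\Sigma$ with normal flux $\sigma$, then $N$ times the squared energy error tends to
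$$
\frac1\pi\int_\Sigma\Big(\frac1{p_-}-\frac1{p_+}\Big)\log\frac{p_+}{p_-}\;\sigma^2 .
$$
Interfaces may cross and may reach the boundary, provided the integral is finite. For smooth, highly conducting inclusions we then show that the logarithm governs both the error and the sample size, until the basis locks at $\log K\asymp N$.

Section 2 sets out the method and the class of coefficients. Section 3 proves the formula above and derives the extrapolation. Section 4 contains the bounds that are uniform in the contrast, followed by the algorithm and its total error. Section 5 verifies the hypotheses of the formula for the discontinuous benchmark of [1].

### 1.1. Notation

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ or an operator norm, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|_\Sigma$ for the norm of $L^2(\Sigma)$. The Fourier transform is $\hat h(\xi)=\int h(s)e^{-is\xi}\,ds$. Sketched quantities carry a tilde. The positive constants $C,C_1,c_0,c_1,\dots$ never depend on $N$, which is taken sufficiently large, and $C$ may change between occurrences. The letter $c$ alone denotes the sample size.

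## 2. Projected Galerkin method preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, let $0<p_{\min}\le p\le p_{\max}$, and let $f\in L^2(\Omega)$. We seek $u\in H_0^1(\Omega)$ with
$$
a(u,v):=\int_\Omega p\,\nabla u\cdot\nabla v=\langle f,v\rangle\qquad\forall v\in H^1_0(\Omega).\tag{2.1}
$$
The energy norm is $\|v\|_p=a(v,v)^{1/2}$.

Let $L=-\Delta$ be the Dirichlet Laplacian, with orthonormal eigenfunctions $\psi_j$ and increasing eigenvalues $\lambda_j$. Put
$$
\mathcal S_N=\operatorname{span}\{\psi_j:\lambda_j\le N^2\},\qquad \rho=\dim\mathcal S_N .
$$
By Weyl's law, $\rho\asymp N^d$. The projector $\Pi$ onto $\mathcal S_N$ is orthogonal both in $L^2$ and for $\int\nabla v\cdot\nabla v'$. On $\mathcal S_N$ we have
$$
\|Lv\|\le N\|\nabla v\|\le N^2\|v\|,\tag{2.2}
$$
and on its orthogonal complement both inequalities are reversed. Let $P$ be the $a$-orthogonal projector onto $\mathcal S_N$. The projected solution is $u_N=Pu$.

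These are the fine-mesh limits of the subspace and projected solution of [1], with the discrete eigenproblem normalised by the mass matrix. Without that normalisation the eigenvectors also depend on the local density of nodes. All our statements concern the limiting objects.

A row of the matrix sampled in [1] corresponds to a location $x$ and a direction $i\in\{1,\dots,d\}$. The leverage scores become the density
$$
\ell_p(x,i)=p(x)\max\{|\partial_iv(x)|^2:\ v\in\mathcal S_N,\ \|v\|_p=1\},
$$
which has total mass $\rho$. The method samples from $\ell_1/\rho$, where $\ell_1$ is this density for $p\equiv1$. Its oversampling factor is
$$
\beta^{-1}=\operatorname*{ess\,sup}_{x,i}\ \ell_p(x,i)/\ell_1(x,i).
$$
Clearly $\beta^{-1}\le p_{\max}/p_{\min}$. For fixed $N$, this bound is approached by a highly conducting inclusion that shrinks to a point.

### 2.1. Interfaces

We call $p$ *piecewise smooth* if the following hold.

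- There are finitely many disjoint Lipschitz domains $\Omega_j\subset\Omega$ whose closures cover $\Omega$, and $p|_{\Omega_j}$ extends smoothly to $\overline{\Omega_j}$.
- The set $\Omega\setminus\bigcup_j\Omega_j$ is a disjoint union $\Sigma\cup\Gamma$, where the junction set $\Gamma$ is relatively closed and has finite $(d-2)$-dimensional Hausdorff measure.
- Near each point of $\Sigma$, this set is a smooth hypersurface separating two of the $\Omega_j$.

Choose a smooth unit normal $n$ on $\Sigma$. Let $p_+$ be the trace of $p$ from the side into which $n$ points, let $p_-$ be the other trace, and write $[p]=p_+-p_-$, with the same convention for other jumps. The multiplicative trace inequality on the $\Omega_j$ gives
$$
\|v\|_\Sigma^2\le C\|v\|\,\|\nabla v\|,\qquad v\in H_0^1(\Omega).\tag{2.3}
$$
For $g\in L^2(\Omega)$ and $\theta\in L^2(\Sigma)$ we can therefore define $U[g,\theta]\in H_0^1(\Omega)$ by
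$$
\int_\Omega\nabla U[g,\theta]\cdot\nabla v=\langle g,v\rangle-\int_\Sigma\theta v\qquad\forall v\in H_0^1(\Omega).\tag{2.4}
$$
Thus $\theta$ is the jump of the normal derivative.

Let $u^g$ solve (2.1) with source $g$. By local regularity for transmission problems [7, Chapter 4], $u^g$ is $H^2$ on either side of $\Sigma$ near each point of $\Sigma$. It is smooth up to $\Sigma$ where $g$ is smooth. Put
$$
\sigma^g=p\,\partial_nu^g,\qquad J^g=[\partial_nu^g]=[1/p]\,\sigma^g,
$$
and omit the superscript when $g=f$. If $J^g\in L^2(\Sigma)$, then
$$
u^g=U[g^\circ,J^g],\qquad g^\circ=(g+\nabla p\cdot\nabla u^g)/p,\qquad\|g^\circ\|\le C\|g\|,\tag{2.5}
$$
where $\nabla p$ is taken piecewise. Indeed, integration by parts gives (2.4) for $v\in C_c^\infty(\Omega\setminus\Gamma)$. These functions are dense in $H^1_0(\Omega)$ because $\Gamma$ has zero capacity.

We call $p$ *regular* if it is piecewise smooth and $\|J^g\|_\Sigma\le C\|g\|$ for all $g$. By local regularity, this bound holds whenever $\Sigma$ is compact.

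**Lemma 2.1.** *For $U=U[g,\theta]$,*
$$
\|\nabla(I-\Pi)U\|\le N^{-1}\|g\|+CN^{-1/2}\|\theta\|_\Sigma .
$$
*If $\|g\|+\|\theta\|_\Sigma\le1$, then also $\|L\Pi U\|^2\le CN$ and $\|\nabla(\cos(t\sqrt L)-I)U\|^2\le C|t|$ for all $t\in\mathbb R$.*

*Proof.* Test (2.4) with $z=(I-\Pi)U$, and use $\|z\|\le\|\nabla z\|/N$ together with (2.3). This gives the first bound, for every $N>0$. Under the additional hypothesis, it follows that the modes with $2^k<\sqrt{\lambda_j}\le2^{k+1}$ contribute at most $C2^{-k}$ to $\|\nabla U\|^2$. The other two bounds follow by summing over $k$, using $(1-\cos x)^2\le4\min\{1,x^2\}$ for the last. ∎

## 3. An interface formulation of the projection error

Across a flat interface, the Galerkin problem asks for the best approximation of a step by a band-limited function, in a norm whose weight jumps at the same point. This problem has an explicit solution by the classical Wiener–Hopf technique.

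Fix $p_\pm>0$, let $w(s)=p_\pm$ for $\pm s>0$, and put
$$
\gamma=\frac1{2\pi}\log\frac{p_+}{p_-},\qquad\Lambda(t)=\log\Big|\frac{1+t}{1-t}\Big|,\qquad F(t)=e^{i\gamma\Lambda(t)},\qquad\mu=\frac{p_+p_-}{\pi}\,\frac{\log p_+-\log p_-}{p_+-p_-}.
$$
When $p_+=p_-$ we set $\mu=p_+/\pi$. Define real functions $\eta\in L^2(\mathbb R)$ and $\zeta$ by
$$
\hat\eta(t)=\frac{1-F(t)\mathbf 1_{|t|<1}}{it},\qquad\zeta=\mathbf 1_{s<0}+\eta .
$$
Then $\widehat{\zeta'}=-F\mathbf 1_{|t|<1}$, so $\zeta$ has spectrum in $[-1,1]$.

**Lemma 3.1.** *We have*
$$
\widehat{w\eta}(t)=\sqrt{p_+p_-}\;\frac{F(t)\mathbf 1_{|t|>1}}{it},\tag{3.1}
$$
$$
\frac{\sqrt{p_+p_-}}{2\pi}\int_{|t|>1}\frac{F(t)}{t^2}\,dt=-\sqrt{p_+p_-}\,\zeta'(0)=\int w\eta^2=\int w\,\zeta'^2=\mu .\tag{3.2}
$$
*Moreover, $\int_{|s|<S}s^2\eta(s)^2\,ds\le CS$ for $S\ge1$, uniformly for $p_\pm\in[p_{\min},p_{\max}]$.*

*Proof.* For $\gamma=0$, (3.1) and (3.2) are immediate, so assume $\gamma\ne0$. The function
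$$
\Phi(z)=\exp\Big(i\gamma\operatorname{Log}\frac{z+1}{z-1}\Big)
$$
is bounded and holomorphic off $[-1,1]$. Its boundary values $\Phi_\pm$ from above and below equal $e^{\pm\pi\gamma}F$ on $(-1,1)$, and equal $F$ for $|t|>1$. The functions
$$
h_\pm(z)=\frac{e^{\pm\pi\gamma}-\Phi(z)}{2iz\sinh\pi\gamma},\qquad\pm\operatorname{Im}z>0,
$$
are $O((1+|z|)^{-1})$, so they belong to the Hardy spaces of their half-planes. On the real line, $h_+-h_-=\hat\eta$. By the Paley–Wiener theorem, $h_+$ is the transform of $\eta\mathbf 1_{s<0}$ and $-h_-$ is that of $\eta\mathbf 1_{s>0}$. Hence $\widehat{w\eta}=p_-h_+-p_+h_-$. This is (3.1), because
$$
p_-e^{\pi\gamma}=p_+e^{-\pi\gamma}=\sqrt{p_+p_-},\qquad p_+-p_-=2\sqrt{p_+p_-}\sinh\pi\gamma .
$$
The same argument applies to the Hardy decomposition
$$
\widehat{\zeta'}=-\frac{(\Phi_+-1)-(\Phi_--1)}{2\sinh\pi\gamma},
$$
and gives $\widehat{w\zeta'}=-\sqrt{p_+p_-}$ on $(-1,1)$.

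Since $F(1/t)=F(t)$, the substitutions $t\mapsto1/t$ and $t=\tanh x$ give
$$
\int_{|t|>1}\frac{F}{t^2}\,dt=\int_{-1}^1F\,dt=\int_{\mathbb R}\frac{e^{2i\gamma x}}{\cosh^2x}\,dx=\frac{2\pi\gamma}{\sinh\pi\gamma}=\frac{2\pi\mu}{\sqrt{p_+p_-}} .
$$
Now (3.2) follows from Fourier inversion and Plancherel's theorem.

For the last claim, allow any $\gamma$. The function (3.1) is bounded, vanishes on $(-1,1)$, and has derivative $O((|t|-1)^{-1})$ for $|t|>1$. Its difference from its translate by $\tau\in(0,1]$ therefore has squared $L^2$ norm at most $C\tau$. By Plancherel's theorem, $\int|e^{i\tau s}-1|^2\eta^2\,ds\le C\tau$. Take $\tau=1/S$ and restrict to $|s|<S$. ∎

Formula (3.1) says that $w\eta$ is orthogonal to all functions with spectrum in $[-1,1]$, which is the Galerkin condition. To carry this over to $\Omega$, we compare a frequency cut-off in the normal variable with the cut-off $\Pi$.

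Fix a compact set $\Sigma_0\subset\Sigma$, and use coordinates $x=y+s\,n(y)$, $|s|<s_0$, near $\Sigma_0$. Choose $\chi\in C_c^\infty(-s_0,s_0)$ equal to $1$ near $0$. For a function $h(s,y)$ on $\mathbb R\times\Sigma$ that vanishes for $y\notin\Sigma_0$, put
$$
Th(x)=\chi(s)h(s,y),\qquad m_h(\xi)^2=\xi^2\|\hat h(\xi,\cdot)\|_\Sigma^2+\|\hat h(\xi,\cdot)\|_{H^2(\Sigma)}^2 .
$$
Let $\mathcal X$ be the Hilbert space of such functions with $\|h\|_{\mathcal X}^2=\int m_h^2\,d\xi<\infty$. Then $T:\mathcal X\to H_0^1(\Omega)$ is bounded.

In these coordinates, $\Delta-\partial_s^2$ contains only $\partial_s$ and derivatives in $y$ of order at most two. With $D=-\partial_s^2$ we therefore have, on functions with bounded spectrum,
$$
LT-TD=Q,\qquad Q:\mathcal X\to L^2(\Omega)\ \text{bounded}.\tag{3.3}
$$
The next proof applies the argument of the Davis–Kahan $\sin\Theta$ theorem [8] to (3.3), one frequency band at a time.

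**Lemma 3.2.** *Suppose that $\hat h=0$ for $|\xi|<1$, and that $\int_\tau^{\tau+1}\xi^2m_h^2\,d\xi\le M^2$ for every $\tau\in\mathbb R$.*

1. *If $\hat h=0$ for $|\xi|<N$, then $\|\Pi Th\|\le CMN^{-2}$.*
2. *If $\hat h=0$ for $|\xi|>N$, then $\|\nabla(I-\Pi)Th\|\le CMN^{-1}$.*

*Proof.* For the first claim, restrict $X=\Pi T$ to functions with spectrum in the band $N+\delta\le|\xi|<N+2\delta$. By (3.3), $X=(LX-\Pi Q)D^{-1}$, and so
$$
(N+\delta)^2\|X\|\le N^2\|X\|+\|Q\|.
$$
Hence $\|X\|\le\|Q\|/(N\delta)$. For $\delta\ge1$, the part of $h$ in this band has $\mathcal X$-norm at most $CM\delta^{1/2}/N$. Summing over $\delta=1,2,4,\dots$ gives $CMN^{-2}$. The remaining part, with $N\le|\xi|<N+1$, has $L^2$ norm at most $CMN^{-2}$ directly.

For the second claim, restrict $X=(I-\Pi)T$ to functions with spectrum in $|\xi|\le N-\delta$, where $0<\delta\le N$. Now
$$
N^2\|X\|\le\|LX\|\le(N-\delta)^2\|X\|+\|Q\|.
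$$
Thus $\|X\|\le\|Q\|/(N\delta)$ and $\|LX\|\le2N\|Q\|/\delta$. The reverse of (2.2) gives $\|\nabla X\|\le2\|Q\|/\delta$.

Apply this with $\delta=N/2$ to the part of $h$ in $|\xi|\le N/2$, whose norm is at most $CM$. Then apply it with $\delta=1,2,4,\dots$ to the parts in $\max\{N/2,N-2\delta\}<|\xi|\le N-\delta$, whose norms are at most $CM\delta^{1/2}/N$. The remaining part, with $N-1<|\xi|\le N$, has norm at most $CM/N$, and $T$ is bounded. The contributions sum to at most $CM/N$. ∎

From now on $p_\pm$, $\gamma$, $F$, $\mu$, $w$ and $\eta$ depend on $y\in\Sigma$.

**Proposition 3.3.** *Let $p$ be piecewise smooth, and let $U=U[g,\theta]$ with $\theta\in C_c^\infty(\Sigma)$. There is $C=C(p,g,\theta)$ such that every $U'=U[g',\theta']$, with $g'\in L^2(\Omega)$ and $\theta'\in L^2(\Sigma)$, satisfies*
$$
\Big|a\big((I-P)U,U'\big)-\frac1N\int_\Sigma\mu\,\theta\theta'\Big|\le CN^{-3/2}\big(\|g'\|+\|\theta'\|_\Sigma\big).
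$$

*Proof.* Take $\Sigma_0=\operatorname{supp}\theta$. Define real functions $k,E,Z$ whose transforms vanish for $|\xi|<1$ and are given for $|\xi|\ge1$ by
$$
\hat k=-\frac{\theta}{\xi^2},\qquad\hat E=-\frac\theta{\xi^2}\Big(1-F(\xi/N)\mathbf 1_{|\xi|<N}\Big),\qquad\hat Z=-\frac{\theta\sqrt{p_+p_-}}{\xi^2}F(\xi/N)\mathbf 1_{|\xi|>N}.
$$
Each derivative of $F$ in $y$ costs a factor $C(1+|\Lambda|)$. Hence, for $h=k-E$ and for $h=Z$,
$$
\xi^2m_h^2\le C+C\xi^{-2}\Lambda(\xi/N)^4 .
$$
The last term has integral $O(1/N)$ over $\mathbb R$. Lemma 3.2 therefore applies to both functions with $M\le C$.

*Step 1: an approximate Galerkin solution.* We have $\partial_s^2k=\theta\,(\delta_0-\sin s/(\pi s))$. So $Tk$ is piecewise smooth and its normal derivative jumps by $\theta$. It follows that $U-Tk=U[g_1,0]$ for some $g_1\in L^2(\Omega)$ independent of $N$.

Put $v=\Pi(U-TE)$. Then
$$
U-v-TE=(I-\Pi)(U-Tk)+(I-\Pi)T(k-E),
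$$
and Lemmas 2.1 and 3.2 give
$$
\|\nabla(U-v-TE)\|\le C/N.\tag{3.4}
$$

*Step 2: an approximate flux potential.* Put $z=(I-\Pi)TZ$. Lemma 3.2, (2.2) and (2.3) give
$$
\|\nabla(z-TZ)\|\le CN^{-1},\qquad\|z-TZ\|_\Sigma\le CN^{-3/2}.\tag{3.5}
$$
Also $\|z\|\le\|TZ\|\le CN^{-3/2}$. By (3.2),
$$
Z(0,y)=\frac1{2\pi}\int\hat Z\,d\xi=-\frac{\mu\theta}N .\tag{3.6}
$$

*Step 3: matching.* We claim that
$$
\|p\nabla TE-\nabla TZ\|\le C/N.\tag{3.7}
$$
For $h=E$ and $h=Z$, the norm $\|\hat h(\xi,\cdot)\|_{H^1(\Sigma)}$ is at most $C/(N|\xi|)$ when $1\le|\xi|\le N/2$. For larger $|\xi|$ it is at most $C\xi^{-2}(1+|\Lambda(\xi/N)|)$. Both functions thus have norm $O(1/N)$ in $L^2(\mathbb R;H^1(\Sigma))$. This disposes of the tangential derivatives and of the terms containing $\chi'$.

For the normal derivatives, (3.1) gives $\partial_sZ=\theta w\,\eta(Ns)$ exactly. The functions $\partial_sE$ and $\theta\eta(Ns)$ differ only in the frequencies $|\xi|<1$, so their $L^2$ distance is $O(1/N)$. It remains to bound $(p-w)\theta\eta(Ns)$ for $|s|<s_0$. Since $|p-w|\le C|s|$, the last part of Lemma 3.1 bounds its squared norm by
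$$
CN^{-3}\sup_{y\in\Sigma_0}\int_{|t|<Ns_0}t^2\eta^2\,dt\le CN^{-2}.
$$
This proves (3.7).

*Step 4: conclusion.* By (3.4), (3.5) and (3.7), we have $p\nabla(U-v)=\nabla z+r$ with $\|r\|\le C/N$. Since $v\in\mathcal S_N$ and $z\perp\mathcal S_N$,
$$
a\big((I-P)U,U'\big)=a\big(U-v,(I-P)U'\big)=\int\nabla z\cdot\nabla U'+\int r\cdot\nabla(I-P)U'.
$$
Céa's lemma and Lemma 2.1 bound the last integral by $CN^{-3/2}(\|g'\|+\|\theta'\|_\Sigma)$. By (2.4), the preceding integral equals $\langle g',z\rangle-\int_\Sigma\theta'z$. The claim now follows from Step 2. ∎

Define on $\Sigma$ the non-negative function
$$
R=\mu\,[1/p]^2=\frac1\pi\Big(\frac1{p_-}-\frac1{p_+}\Big)\log\frac{p_+}{p_-}.
$$

**Theorem 3.4.** *Let $p$ be piecewise smooth.*

1. *If $J\in L^2(\Sigma)$, then*
$$
\lim_{N\to\infty}N\|u-u_N\|_p^2=\int_\Sigma R\sigma^2,\qquad\lim_{N\to\infty}N^3\|u-\Pi u\|^2=\frac1{3\pi}\int_\Sigma J^2 .
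$$
2. *If $p$ is regular, then $N(u-u_N)\to W$ in $L^2(\Omega)$, where $W$ is defined by $\langle W,g\rangle=\int_\Sigma R\,\sigma\sigma^g$ for all $g\in L^2(\Omega)$.*
3. *If $\Sigma$ is compact and $f$ is smooth near $\Sigma$, then*
$$
\Big|\,\|u-u_N\|_p^2-\frac1N\int_\Sigma R\sigma^2\Big|+\Big\|u-u_N-\frac WN\Big\|\le CN^{-3/2}.
$$

*Proof.* By (2.5), $u=U[f^\circ,J]$. We have
$$
\|u-u_N\|_p^2=a((I-P)u,u),\qquad\langle u-u_N,g\rangle=a((I-P)u,u^g),\qquad\mu JJ^g=R\sigma\sigma^g .
$$
In case 3, $J\in C_c^\infty(\Sigma)$. The result is then Proposition 3.3, applied with $U'=u$ and with $U'=u^g$, $\|g\|=1$.

In general, approximate $J$ in $L^2(\Sigma)$ by $\theta\in C_c^\infty(\Sigma)$. Céa's lemma and Lemma 2.1 show that
$$
N\big|a\big((I-P)U[0,J-\theta],U'\big)\big|\le C\|J-\theta\|_\Sigma\big(\|g'\|+\|\theta'\|_\Sigma\big),
$$
where $C$ is independent of $\theta$ and $N$. Apply Proposition 3.3 to $U[f^\circ,\theta]$, let $N\to\infty$, and then let $\theta\to J$. This proves the first limit in 1. It also proves 2, because the estimates are uniform over $\|g\|=1$.

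Finally, apply the same argument to the same function $u$, with the form $a$ replaced by that of the coefficient $1$. Then $P=\Pi$ and $\mu=1/\pi$, so
$$
t(N):=\|\nabla(I-\Pi)u\|^2=\frac{\|J\|_\Sigma^2+o(1)}{\pi N}.
$$
Summation by parts gives $\|u-\Pi u\|^2=N^{-2}t(N)-2\int_N^\infty x^{-3}t(x)\,dx$, and the second limit follows. ∎

In case 3, Green's formula identifies $W$ as the solution of
$$
\nabla\cdot p\nabla W=0\ \text{ off }\Sigma,\qquad[p\,\partial_nW]=0,\qquad[W]=R\sigma,\qquad W|_{\partial\Omega}=0 .
$$
To first order, $u_N$ therefore obeys the imperfect contact law $[u]=-(R/N)\,p\,\partial_nu$, whose resistance is negative. If $p_+=Kp_-$ with $K>1$, then $R/N$ is the resistance saved by replacing a layer of the weaker conductor with the stronger one, the layer having thickness
$$
\frac{\log K}{\pi N}.
$$

The limit $W$ is non-zero whenever $J\ne0$, since $\langle W,f\rangle=\int_\Sigma R\sigma^2$. For regular $p$, the ratio $\|u-u_N\|/\|u-\Pi u\|$ then grows like a constant times $N^{1/2}$. This is the true size of the factor that is bounded by $1+\sqrt{\kappa(A)}$ in [1, Theorem 4.2]. As $W$ does not depend on $N$, Richardson extrapolation removes this loss without any knowledge of the interface.

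**Corollary 3.5.** *Let $u_N^*=2u_N-u_{N/2}\in\mathcal S_N$. If $p$ is regular, then $\|u-u_N^*\|=o(1/N)$. In case 3 of Theorem 3.4, $\|u-u_N^*\|\le CN^{-3/2}$. If also $J\ne0$, this is within a constant factor of the best $L^2$ approximation from $\mathcal S_N$.*

*Proof.* The terms containing $W$ cancel. The best approximation error is given by Theorem 3.4(1). ∎

## 4. Complexity and error analysis at high contrast

The remainders in Theorem 3.4 depend on the contrast, so a separate argument is needed when $K$ grows with $N$. In this section $\partial\Omega$ is smooth, $\Omega_+\Subset\Omega$ is an open set with smooth boundary $\Sigma$, and
$$
p=K\ \text{ in }\Omega_+,\qquad p=1\ \text{ in }\Omega_-=\Omega\setminus\overline{\Omega_+}.
$$
The normal points into $\Omega_+$. Constants may depend on the geometry and on $f$, but not on $K$. Since $p\ge1$, we have $\|u\|_p\le C$.

Let $\bar u$ be the mean of $u$ on each component of $\Omega_+$. The following estimate is of a known type [9], and we include its short proof.

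**Lemma 4.1.** *There is $K_0$ such that $K\|u-\bar u\|_{H^2(\Omega_+)}+\|u\|_{H^2(\Omega_-)}\le C$ for $K\ge K_0$.*

*Proof.* Write $\alpha_+=\|u-\bar u\|_{H^2(\Omega_+)}$ and $\alpha_-=\|u\|_{H^2(\Omega_-)}$. Regularity for the Dirichlet problem in $\Omega_-$ gives $\alpha_-\le C(1+\alpha_+)$. Regularity for the Neumann problem solved by $Ku$ in $\Omega_+$ gives $K\alpha_+\le C(1+\alpha_-)$. For large $K$ these two inequalities imply the claim. ∎

We also need Bernstein inequalities of high order. They come from extending a sum of eigenfunctions harmonically to one more variable, a standard device [10].

**Lemma 4.2.** *Let $\omega\Subset\Omega$. There are $C,c_0$ such that, for $v\in\mathcal S_N$,*
$$
\|\partial^\alpha v\|_{L^2(\omega)}\le C^{|\alpha|}N^{|\alpha|-j}\|L^{j/2}v\|\qquad(j\in\{1,2\},\ j\le|\alpha|\le c_0N),
$$
$$
\|\partial^\alpha v\|_{L^\infty(\omega)}\le C^{|\alpha|}N^{|\alpha|-1+d/2}\|\nabla v\|\qquad(1\le|\alpha|\le c_0N).
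$$

*Proof.* The function $\cosh(t\sqrt L)v$ is harmonic in $\Omega\times\mathbb R$. Let $H$ be one of its $x$-derivatives of order $j$. On a fixed neighbourhood of $\overline\omega$, the $L^2$ norm of $H(\cdot,t)$ is at most $Ce^{N|t|}\|L^{j/2}v\|$. For $j=2$ this uses interior regularity.

A derivative of order $k$ of a harmonic function at the centre of a ball of radius $r$ is bounded by $(C(k+1)/r)^k$ times its root mean square over the ball. Apply this to $H$ with $k=|\alpha|-j$ and $r=(k+1)/N$. Squaring and integrating over centres in $\omega\times\{0\}$ gives the first bound. The second follows from the first, on a slightly larger set, by Sobolev's inequality on balls of radius $1/N$. ∎

**Theorem 4.3.** *Suppose that $\int_{\Omega_+}f\ne0$. There are $K_0,N_0,C$ such that, for all $K\ge K_0$ and $N\ge N_0$,*
$$
C^{-1}\min\Big\{1,\frac{\log K}N\Big\}\le\|u-u_N\|_p^2\le C\min\Big\{1,\frac{\log K}N\Big\}.
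$$
*The upper bound holds for every $f\in L^2(\Omega)$.*

*Proof of the upper bound.* We use the finite propagation speed of the wave equation, as in [11]. Since $\|u-u_N\|_p\le\|u\|_p\le C$, we may assume that $\log K/N$ is small. Put $m=\lceil\log K\rceil\ge2$ and $\delta=6m/N$.

By Lemma 4.1, $u-\bar u$ extends from $\Omega_+$ to a function $u^1\in H_0^2(\Omega)$ with norm at most $C/K$. Hence $\|(I-\Pi)u^1\|_p^2\le CN^{-2}$. The remainder $u^0=u-u^1$ is locally constant in $\Omega_+$ and is bounded in $H^2(\Omega_-)$. In particular, it has the form $U[g,\theta]$ with bounded data.

Extend $\bar u$ constantly along the normals. Choose a smooth function $\chi_1$ equal to $1$ on $[-1,\infty)$ and to $0$ on $(-\infty,-2]$. Set
$$
V=u^0-\chi_1(s/\delta)(u^0-\bar u)\quad\text{in the layer }-2\delta<s<0,
$$
and $V=u^0$ elsewhere. Then $V$ is locally constant on the $\delta$-neighbourhood of $\Omega_+$. Poincaré's inequality along normals and the trace inequality on parallel surfaces give
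$$
\|u^0-V\|_p^2\le C\int_{-2\delta<s<0}|\nabla u^0|^2\le C\delta .
$$

Let $V_t=\cos(t\sqrt L)V$. By the last estimate and Lemma 2.1,
$$
\|\nabla(V_t-V)\|^2\le C(\delta+|t|).
$$
By finite propagation speed, $V_t=V$ in $\Omega_+$ for $|t|<\delta$. Consequently $\|V_t-V\|_p^2$ is at most $C\delta$ for $|t|<\delta$, and at most $CK|t|$ otherwise.

Let $\phi$ be the probability density proportional to
$$
\Big(\frac{\sin(Nt/2m)}{Nt/2m}\Big)^{2m}.
$$
This expression is at least $1/2$ for $|t|\le1/N$, so $\phi(t)\le N9^{-m}(\delta/|t|)^{2m}$. It follows that $\int_{|t|\ge\delta}|t|\phi\,dt\le12\cdot9^{-m}\delta$.

The transform $\hat\phi$ is supported in $[-N,N]$, so $v=\int\phi(t)V_t\,dt=\hat\phi(\sqrt L)V$ belongs to $\mathcal S_N$. Jensen's inequality gives
$$
\|v-V\|_p^2\le C\delta+CK9^{-m}\delta\le C\delta .
$$
Thus $v+\Pi u^1$ approximates $u$ with squared energy error at most $C\delta$, and $u_N$ does at least as well. ∎

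*Proof of the lower bound.* Write $\mathcal E=\|u-u_N\|_p$. Lemmas 2.1 and 4.1, with (2.2), give
$$
\|Lu_N\|\le\|L\Pi u\|+N\|\nabla\Pi(u_N-u)\|\le CN(\mathcal E+N^{-1/2}).
$$
Put $H(s,y)=\partial_su_N(y+sn(y))$. Below, $\|\cdot\|_I$ denotes the norm of $L^2(I\times\Sigma)$. By Lemma 4.2,
$$
\|\partial_s^mH\|_{(-s_0,s_0)}\le(C_1N)^m(\mathcal E+N^{-1/2}),\qquad1\le m\le c_0N-1.\tag{4.1}
$$

For $0<\delta<s_0$ we also have, with an absolute constant $C_2$,
$$
\|H\|_{(-\delta,0)}\le C_2^m\Big(\|H\|_{(0,\delta)}+\frac{\delta^m}{m!}\|\partial_s^mH\|_{(-\delta,\delta)}\Big).\tag{4.2}
$$
To see this, subtract the Taylor polynomial in $s$ of degree $m-1$ at $s=0$. Young's inequality bounds the remainder by the last term in parentheses. By Chebyshev's growth inequality, the $L^2$ norm of such a polynomial on $(-\delta,0)$ is at most $C^m$ times its norm on $(0,\delta)$.

Choose
$$
m=\lfloor c_1\min\{\log K,N\}\rfloor,\qquad\delta=c_2m/N .
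$$
We take $c_1$ so small that (4.1) applies and $C_2^m\le K^{1/2}$, and $c_2$ so small that $\delta<s_0$ and $eC_1C_2c_2\le1$. By Lemma 4.1,
$$
\|H\|_{(0,\delta)}\le CK^{-1/2}\mathcal E+C\delta^{1/2}/K .
$$
Combining this with (4.1), (4.2) and $m!\ge(m/e)^m$ yields
$$
\|\partial_su\|_{(-\delta,0)}\le C\mathcal E+\|H\|_{(-\delta,0)}\le C\mathcal E+C(\delta/K)^{1/2}+N^{-1/2}.
$$

On the other hand, the $H^2(\Omega_-)$ bound gives
$$
\|\partial_su\|_{(-\delta,0)}\ge\delta^{1/2}\|\sigma\|_\Sigma-C\delta .
$$
The divergence theorem gives $\|\sigma\|_\Sigma\ge|\Sigma|^{-1/2}\big|\int_{\Omega_+}f\big|$, a positive bound independent of $K$. Note that $\delta\le c_1c_2$ and $N^{-1/2}=(\delta/c_2m)^{1/2}$. Decrease $c_2$ if necessary, and then take $K_0$ and $N_0$ large. The terms $C\delta$, $C(\delta/K)^{1/2}$ and $N^{-1/2}$ can then be absorbed, leaving $\mathcal E^2\ge\delta/C$. ∎

Since $u_N$ is the best approximation in the energy norm, the lower bound applies to every element of $\mathcal S_N$, however it is computed.

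We turn to the sampling probabilities. To construct test functions, we use the fact that $\mathcal S_N$ locally resembles a space of band-limited functions.

**Lemma 4.4.** *Let $\omega\Subset\Omega$, and let $\varphi$ be a real Schwartz function on $\mathbb R^d$ with spectrum in $|\xi|\le3/4$. For each $x_0\in\omega$ there are $v_N\in\mathcal S_N$ such that the gradient of $v_N(x_0+\cdot/N)$, extended by zero, tends to $\nabla\varphi$ in $L^2(\mathbb R^d)$ and locally uniformly. The convergence is uniform in $x_0$. Consequently,*
$$
C^{-1}N^d\le\ell_1(x,i)\le CN^d\qquad(x\in\omega,\ N\ge N_0).\tag{4.3}
$$

*Proof.* Let $\varphi_N$ be $\varphi(N(x-x_0))$ multiplied by a fixed function in $C_c^\infty(\Omega)$ that equals $1$ near $\overline\omega$. Put $v_N=\Pi\varphi_N$. For each fixed $k\ge1$,
$$
\|\nabla(I-\Pi)\varphi_N\|\le N^{1-2k}\|\Delta^k\varphi_N\|\le N^{1-d/2}\big((3/4)^{2k}\|\varphi\|_{L^2(\mathbb R^d)}+o(1)\big).
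$$
As $k$ is arbitrary, the rescaled gradients converge in $L^2$. By Lemma 4.2 they are uniformly Lipschitz on bounded sets, so they also converge locally uniformly. Choosing $\varphi$ with $\partial_i\varphi(0)\ne0$ gives the lower bound in (4.3). The upper bound follows from Lemma 4.2. ∎

**Theorem 4.5.** *There are $N_0,c_0,C$ such that*
$$
\beta^{-1}\le C\log K\qquad\text{for }N\ge N_0,\quad2\le K\le e^{c_0N}.
$$
*This order is sharp, in that $\liminf_{N\to\infty}\beta^{-1}\ge C^{-1}\log K$ for every $K\ge2$. If $\Omega_+$ is only Lipschitz, the upper bound holds with $(\log K)^d$ in place of $\log K$.*

*Proof.* In $\Omega_-$ we have $\ell_p\le\ell_1$, because $p=1$ there and $\|v\|_p\ge\|\nabla v\|$.

Let $x\in\Omega_+$, and let $v\in\mathcal S_N$ satisfy $\|v\|_p=1$. Put $m=\lceil\log K\rceil$ and $r=c_3m/N$. For small $c_3$, the point $x$ lies in a ball $B\subset\Omega_+$ of radius $r$. Let $q$ be the Taylor polynomial of $\partial_iv$ at $x$ of degree $m-1$. By Lemma 4.2, after decreasing $c_3$ if necessary,
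$$
\sup_B|\partial_iv-q|\le\frac{(CrN)^m}{m!}N^{d/2}\le e^{-m}N^{d/2}.
$$

Polynomials of degree at most $m$ satisfy the Nikol'skii inequality
$$
\sup_Bq^2\le Cm^{d+1}|B|^{-1}\int_Bq^2
$$
on balls [12, Theorem 4.1]. Since $K\int_B|\partial_iv|^2\le1$, we obtain
$$
K|\partial_iv(x)|^2=Kq(x)^2\le Cm^{d+1}\big(r^{-d}+Ke^{-2m}N^d\big)\le CmN^d .
$$
With (4.3), this proves the upper bound.

In the Lipschitz case, replace $B$ by a cone of height $r$ and fixed aperture. On a fixed convex body and its similar copies, the Nikol'skii inequality holds with $m^{2d}$ in place of $m^{d+1}$ [12, Theorem 4.6]. The resulting bound is $Cm^dN^d$.

For sharpness, let $x_0$ minimise $x_1$ over $\overline{\Omega_+}$, so that $n(x_0)$ is the first coordinate vector. Take $w,\eta,\zeta,\mu$ from Lemma 3.1 with $p_-=1$ and $p_+=K$. Then
$$
\mu=\frac{K\log K}{\pi(K-1)}.
$$
Fix a real, even Schwartz function $\vartheta$ with spectrum in $|\xi|\le1/4$ and $\vartheta(0)=1$. The function $\varphi(x)=\zeta(x_1/2)\vartheta(x)$ is admissible in Lemma 4.4. Since $\zeta=\mathbf 1_{s<0}+\eta$, (3.2) gives
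$$
K|\partial_1\varphi(0)|^2=\frac{\mu^2}4,\qquad\int w(x_1)|\nabla\varphi|^2\le C\Big(1+\int w\eta^2+\int w\zeta'^2\Big)\le C\mu .
$$
The rescaled coefficient $p(x_0+\cdot/N)$ tends to $w(x_1)$ boundedly almost everywhere. By Lemma 4.4, the limit of $\ell_p(x,1)$ as $x\to x_0$ within $\Omega_+$ is therefore at least $\mu N^d/C$ for large $N$. Comparison with (4.3) completes the proof. ∎

The spaces $\mathcal S_N$ are nested, so a single sketch supplies both solutions needed for the extrapolation. The following is the algorithm of [1] with that step added.

**Algorithm 1.** *Offline input:* $\psi_1,\dots,\psi_\rho$, the vector $b_j=\langle f,\psi_j\rangle$, and the density $\ell_1/\rho$. *For each coefficient $p$:*

1. Draw $c$ independent pairs $(x_t,i_t)$ from $\ell_1/\rho$.
2. Assemble
$$
\tilde G_{jk}=\frac\rho c\sum_{t=1}^c\frac{p(x_t)}{\ell_1(x_t,i_t)}\,\partial_{i_t}\psi_j(x_t)\,\partial_{i_t}\psi_k(x_t).
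$$
3. Solve $\tilde Gr=b$ by Cholesky factorisation, and set $\tilde u_N=\sum_jr_j\psi_j$.
4. Use the leading blocks of the Cholesky factor and of $b$ to compute $\tilde u_{N/2}$.
5. Output $\tilde u_N$ and $\tilde u_N^*=2\tilde u_N-\tilde u_{N/2}$.

As in [1], a query costs $O(c\rho^2+\rho^3)$ operations. The added steps cost $O(\rho^2)$.

**Corollary 4.6.** *Let $N\ge N_0$, $K_0\le K\le e^{c_0N}$ and $0<\varepsilon\le1/2$. If*
$$
c\ge C\varepsilon^{-2}\rho\log\rho\,\log K,
$$
*then with probability at least $0.999$,*
$$
\|u-\tilde u_N\|_p\le C\Big(\sqrt{\log K/N}+\varepsilon\Big).
$$
*If $f$ is smooth near $\Sigma$, then on the same event $\|u-\tilde u_N^*\|\le C_KN^{-3/2}+C\varepsilon$, where $C_K$ may depend on $K$.*

*Proof.* In an $a$-orthonormal basis of $\mathcal S_N$, the sketched form $\tilde a$ is the average of $c$ independent positive semidefinite matrices. Each has mean $I$ and norm at most $\rho/\beta$. By the matrix Chernoff inequality [13], the average differs from $I$ by more than $\varepsilon$ with probability at most $2\rho\exp(-c\beta\varepsilon^2/(3\rho))$. Theorem 4.5 makes this at most $0.001$.

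Outside that event, let $M\in\{N,N/2\}$ and $z=\tilde u_M-u_M$. Then
$$
(1-\varepsilon)\|z\|_p^2\le\tilde a(z,z)=(a-\tilde a)(u_M,z)\le\varepsilon\|u\|_p\|z\|_p,
$$
so $\|z\|_p\le C\varepsilon$. The two claims follow from Theorem 4.3 and Corollary 3.5. ∎

For $\int_{\Omega_+}f\ne0$, a small energy error $\varepsilon$ thus requires $\rho$ of order $(\varepsilon^{-2}\log K)^d$, and this order suffices. The online cost is polylogarithmic in the contrast.

## 5. The non-smooth benchmark

The discontinuous test in [1, Section 5.3] is posed on the unit ball of $\mathbb R^3$. Apart from a random perturbation of size $0.1$, which we omit, its coefficient is
$$
p(x)=9.1+\operatorname{sgn}x_1+3\operatorname{sgn}x_2+5\operatorname{sgn}x_3 .
$$
This is piecewise smooth, with the coordinate axes as junction set. The interfaces cross and reach the boundary, so regularity is not automatic. It follows from a Rellich identity, because $p$ increases along each coordinate.

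**Proposition 5.1.** *This coefficient is regular. Hence parts 1 and 2 of Theorem 3.4, and the first claim of Corollary 3.5, hold for every $f\in L^2(\Omega)$.*

*Proof.* Define $p_\tau$ by replacing $\operatorname{sgn}x_i$ with $\tanh(x_i/\tau)$. Let $\|g\|=1$, and let $u_\tau\in H^2\cap H_0^1$ be the solution with coefficient $p_\tau$ and source $g$. Then $u_\tau\to u^g$ in $H_0^1$ as $\tau\to0$.

Multiply the equation by $b\cdot\nabla u_\tau$, where $b$ is a fixed affine vector field, and integrate by parts. With $\nu$ the outer normal, this gives
$$
\Big|\int_\Omega(b\cdot\nabla p_\tau)|\nabla u_\tau|^2+\int_{\partial\Omega}p_\tau\,(b\cdot\nu)|\nabla u_\tau|^2\Big|\le C,
$$
uniformly in $\tau$ and $g$. For $b=x$ both terms are non-negative, so $\int_{\partial\Omega}|\nabla u_\tau|^2\le C$. Since $\partial_ip_\tau\ge0$, the choice $b=(1,1,1)$ then gives $\int_\Omega|\nabla p_\tau||\nabla u_\tau|^2\le C$.

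As $-\Delta u_\tau=(g+\nabla p_\tau\cdot\nabla u_\tau)/p_\tau$, the Cauchy–Schwarz inequality yields, for $v\in C_c^\infty(\Omega\setminus\Gamma)$,
$$
\Big|\int\nabla u_\tau\cdot\nabla v\Big|\le C\|v\|+C\Big(\int|\nabla p_\tau|\,v^2\Big)^{1/2}.
$$
Letting $\tau\to0$ and integrating by parts, we obtain
$$
\Big|\int_\Sigma J^gv\Big|\le C\|v\|+C\|v\|_\Sigma .
$$
Finally, take $v=\theta(y)\chi(s/\delta)$ with $\theta\in C_c^\infty(\Sigma)$, and let $\delta\to0$. This proves $\|J^g\|_\Sigma\le C$. ∎

For this coefficient and $J\ne0$, the projection error in $L^2$ is therefore of order exactly $\rho^{-1/3}$, although the basis can approximate $u$ to order $\rho^{-1/2}$. This is consistent with the difficulty reported in [1], and it shows that the leading error comes from the Galerkin projection and can be extrapolated away. We have not carried out numerical experiments.

## 6. Conclusions

At a material interface, the projection onto Laplacian eigenfunctions acts to leading order as an explicit negative contact resistance. For smooth interfaces, one extrapolation step on the same sketch restores the optimal $L^2$ order of the projection. For smooth, highly conducting inclusions, both the squared energy error and the oversampling factor are proportional to the logarithm of the contrast, and the basis locks only when the contrast is exponential in $\rho^{1/d}$.

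These results concern the fine-mesh limit. The bounds that are uniform in the contrast assume inclusions away from the outer boundary, and we have not determined how the remainder in the extrapolation depends on the contrast.
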